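\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof\/}.}{\hfill$\Box$\vspace{2mm}}

\newcommand{\rel}[1]{\mathbf{#1}}
\newcommand{\rela}{\rel{A}}
\newcommand{\relb}{\rel{B}}
\newcommand{\relc}{\rel{C}}
\newcommand{\relg}{\rel{G}}
\newcommand{\relp}{\rel{P}}
\newcommand{\relq}{\rel{Q}}
\newcommand{\relt}{\rel{T}}
\newcommand{\relu}{\rel{U}}
\renewcommand{\hom}{\mathrm{Hom}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hor}{\mathsf{Hor}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Lab}{\mathsf{L}}
\newcommand{\blank}{\sqcup}
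\newcommand{\chom}{\sharp\mathsf{HOM}}
\newcommand{\apx}{\mathsf{APX}}
\newcommand{\sign}{\mathsf{SIGN}}
\newcommand{\search}{\mathsf{SEARCH}}
\newcommand{\capp}{\mathsf{CAPP}}
\newcommand{\csat}{\sharp\mathsf{SAT}}
\newcommand{\cbis}{\sharp\mathsf{BIS}}
\newcommand{\sharpp}{\sharp\mathsf{P}}
\newcommand{\cls}[1]{\mathsf{#1}}

\begin{document}

\title{Comparing and approximating homomorphism counts:\\
Fixed templates realize every unique-witness search problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Counting the homomorphisms from an input structure to a fixed finite
structure, the \emph{template}, is either in $\cls{FP}$ or
$\sharpp$-complete, and one can decide which.
Chen (2017) carried this dichotomy over to linear combinations of such
counts, by showing that a combination is as hard to evaluate as its hardest
term. We ask what remains when less than the exact value is wanted: the
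sign of a linear combination, or an approximation to a single count.
Approximation has been classified for several families of templates. On two
elements, for example, each problem is tractable, equivalent to $\cbis$, or
equivalent to $\csat$. The case of arbitrary templates has been open.

We show that both questions realize large classes of problems, up to
polynomial-time Turing equivalence. Every problem in $\cls{PP}$, and so
every problem in $\cls{NP}$, is equivalent to deciding whether some fixed
linear combination is positive. Our main theorem concerns approximation.
For every $\cls{NP}$ search problem in which each instance has at most one
witness, there is a template for which approximately counting
homomorphisms is equivalent to finding the witness. For instance, one fixed
template admits a fully polynomial randomized approximation scheme (FPRAS)
if and only if integers can be factored in randomized polynomial time.

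The construction has three further consequences for approximate counting.
First, unless $\cls{NP}=\cls{RP}$, it is undecidable whether a given
template admits an FPRAS. Second, unless $\cls{UP}\subseteq\cls{BPP}$, there
are infinitely many templates that are pairwise incomparable under
approximation-preserving reductions, so no finite classification exists.
Third, there is a template that admits an FPRAS, and for which a
deterministic scheme would yield one for every $\sharpp$ function that has
an FPRAS. Each of these templates has three binary relations and some unary
ones, and is the disjoint union of an easy part and a hard part. We make no
claim about templates that are undirected graphs or that have constants.
\end{quote}
\end{abstract}

\newpage

\section{Preliminaries}

\subsection{Structures, sums, and products}

Signatures are finite and relational, with positive arities. Structures are
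finite and non-empty. The universe of $\rela$ is denoted by $A$, and
$\hom(\rela,\relb)$ is the number of homomorphisms from $\rela$ to $\relb$.
Following Chen~\cite{Chen17}, we call $\hom(\cdot,\relb)$ a
\emph{template function}, and we call a finite rational linear combination
of template functions a \emph{template parameter}.

We write $\relb+\relc$ for the disjoint union, $\relb\times\relc$ for the
direct product, and $\relb^c$ for the $c$th direct power. A structure is
\emph{connected} if it is not a disjoint union of two structures. We use the
following standard identities, the last of which requires that $\rela$ be
connected:
\begin{align}
\hom(\rela_1+\rela_2,\relb)&=\hom(\rela_1,\relb)\cdot\hom(\rela_2,\relb),
  \label{eq:components}\\
\hom(\rela,\relb\times\relc)&=\hom(\rela,\relb)\cdot\hom(\rela,\relc),
  \label{eq:product}\\
\hom(\rela,\relb+\relc)&=\hom(\rela,\relb)+\hom(\rela,\relc).
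  \label{eq:sum}
\end{align}
By Equation~\ref{eq:product}, template parameters are closed under
multiplication. A relation is \emph{full} if it contains all tuples of its
arity. An $N$-element template whose relations are all full has the template
function $\rela\mapsto N^{|A|}$. Taking $N=1$ shows that constants are
template parameters.

\subsection{Computational problems}

A \emph{verifier} is a deterministic Turing machine $V$ with a single
two-track tape that is infinite to the right. It starts on cell $0$, with
binary strings $x$ and $y$ on the two tracks, each followed by blanks
$\blank$. It never moves left of cell $0$, and after halting it repeats its
configuration. We require a polynomial $p$ such that, whenever $V$ accepts
$(x,y)$, both $|y|$ and the number of steps taken are at most $p(|x|)$. In
that case $y$ is a \emph{witness} for $x$. The number of witnesses for $x$
is denoted by $w_V(x)$. The verifier is \emph{unambiguous} if $w_V(x)\leq1$
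for all $x$. The functions $w_V$ form the class $\sharpp$, and the languages
$\{x \mid w_V(x)=1\}$ with $V$ unambiguous form the class $\cls{UP}$.

We study the following problems.
\begin{itemize}
\item For a rational-valued function $f$, the problem $\sign(f)$ is to
determine whether $f$ is negative, zero, or positive on a given input.
\item For a structure $\relb$, the problem $\apx(\relb)$ has as input a
structure $\rela$ and an accuracy $\varepsilon=1/k$, with $k$ in unary. The
task is to output a rational number within
$\varepsilon\cdot\hom(\rela,\relb)$ of $\hom(\rela,\relb)$.
\item For an unambiguous verifier $V$, the problem $\search(V)$ is to output
the witness for a given $x$, or to report that there is none.
\end{itemize}
Unless we say otherwise, \emph{reductions} and \emph{equivalences} are
deterministic polynomial-time Turing reductions. They must work for every
choice of correct oracle answers.

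We write $\chom(\relb)$ for the counting problem given by
$\hom(\cdot,\relb)$. An \emph{FPTAS} for $\chom(\relb)$ is a deterministic
polynomial-time algorithm for $\apx(\relb)$. An \emph{FPRAS} is a randomized
one that succeeds with probability at least $3/4$. An \emph{AP-reduction}
between two counting problems is a bounded-error randomized reduction
between the corresponding approximation problems~\cite{DGGJ04}. The problems
$\csat$ and $\cbis$ ask for the number of satisfying assignments of a CNF
formula and for the number of independent sets of a bipartite graph. Every
function in $\sharpp$ is AP-reducible to $\csat$~\cite{DGGJ04}.

\section{Recognizing grids with template functions}
\label{sec:grids}

Our starting point is Chen's treatment of template functions as elements of
a vector space~\cite{Chen17}. That treatment is dual to the framework of
Curticapean, Dell, and Marx~\cite{CDM17}, and has its roots in work of
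Lov\'asz~\cite{Lovasz67}. We also borrow two older ideas. Feder and
Vardi~\cite{FV98} simulated all of $\cls{NP}$ in fragments of logic by
letting the input supply the grid on which a computation is drawn. Hatami
and Norine~\cite{HN11} used large penalty terms to confine an inequality
between homomorphism densities to the inputs of interest. In this section we
show that tractable template functions can check that the input is a grid.

Let $\Lambda=\{\mathrm{flagged},\mathrm{unflagged}\}\times\{0,1,\blank,*\}$.
We call the members of $\Lambda$ \emph{labels}, and we call the second
component of a label its \emph{symbol}. Let $\tau$ be the signature with
binary symbols $\Hor$ and $\Ver$, a unary symbol $\Mark$, and a unary symbol
$\Lab_\lambda$ for each $\lambda\in\Lambda$. An element in $\Lab_\lambda$ is
said to have label $\lambda$, and an element in $\Mark$ is \emph{marked}.

A \emph{grid} is a $\tau$-structure isomorphic to one of the following form.
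\begin{itemize}
\item The universe is $\Z_m\times\Z_n$, for some $m,n\geq1$.
\item $\Hor$ is the graph of $(i,j)\mapsto(i+1,j)$, and $\Ver$ is the graph
of $(i,j)\mapsto(i,j+1)$.
\item Each element $(i,j)$ has exactly one label. This label is flagged if
and only if $i=0$, and its symbol differs from $*$ if and only if $j=0$.
\item Exactly one element is marked.
\end{itemize}
The grid \emph{spells} the binary string $x$ if the symbols at
$(0,0),\ldots,(m-1,0)$ read $x$ followed by zero or more blanks. One can
recognize grids, and find their coordinates, in polynomial time.

Call a template \emph{linear} if its universe is $\F_2^d$ for some $d\geq0$
and each of its relations is a linear subspace. A homomorphism to such a
template gives $d$ bits to each element of the input, subject to homogeneous
linear equations for each tuple. Its template function thus has the form
$2^{\alpha(\cdot)}$, where $\alpha$ is computable in polynomial time by
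Gaussian elimination. We call $\alpha$ a \emph{dimension function}. The zero
function is a dimension function, and by Equation~\ref{eq:product} so is any
sum of dimension functions. When we specify one by its equations, relation
symbols that are not mentioned impose none.

\begin{prop}
\label{prop:tests}
There are dimension functions $\alpha_1,\beta_1,\ldots,\alpha_s,\beta_s$
such that, for each connected $\tau$-structure $\relg$, the \emph{defect}
$$\delta(\relg)=\sum_{i=1}^s|\alpha_i(\relg)-\beta_i(\relg)|$$
is zero if and only if $\relg$ is a grid. Moreover, a connected $\relg$ has
at most $1+\delta(\relg)$ marked elements.
\end{prop}

\begin{proof}
We begin with three kinds of dimension function, each using one bit per
element. With no equations we obtain $\nu$, the number of elements.
Equating the bits along $\Hor$ and $\Ver$ gives $\kappa$, the number of
components; here $\kappa(\relg)=1$. For a set $\mathcal U$ of unary symbols,
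setting the bit to zero on each of the corresponding relations gives
$\mu_{\mathcal U}$, the number of elements that lie in none of them. We
identify a set of labels with the corresponding set of unary symbols.

We now list the equalities $\alpha_i=\beta_i$. The meaning of each is
explained on the assumption that the earlier ones hold.
\begin{enumerate}
\item The equality $\mu_{\{\Mark\}}+\kappa=\nu$ says that exactly one
element is marked. Its two sides differ by $\bigl||\Mark^{\relg}|-1\bigr|$,
which gives the last claim of the proposition.

\item The equalities $\mu_\Lambda=0$ and
$\sum_{\lambda}\mu_{\{\lambda\}}=(|\Lambda|-1)\nu$ say that each element has
exactly one label. Let $X$ be the set of elements with a flagged label, and
let $Y$ be the set of elements whose symbol is not $*$. Let $\Lambda_0$
consist of the flagged labels whose symbol is not $*$. Then
$\mu_{\Lambda_0}+\kappa=\nu$ says that $|X\cap Y|=1$.

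\item Let $S$ be $\Hor$ or $\Ver$. Setting the bit of the first entry of
each $S$-tuple to zero gives the number of elements without an
$S$-successor. We equate this with $0$, and do the same for predecessors.
Next, give each element bits $p$ and $q$, and impose $p(a)=q(b)$ for each
$(a,b)\in S$. The dimension is the number of components of a bipartite graph
that has $\nu$ vertices on each side and no isolated vertices. We equate it
with $\nu$, which says that $S$ is the graph of a permutation. Let $h$ and
$v$ be the permutations given by $\Hor$ and $\Ver$.

\item Give each element bits $p,p_h,p_v,q$. For $(a,b)\in\Hor$, impose
$p_h(a)=p(b)$ and $q(a)=p_v(b)$. For $(a,b)\in\Ver$, impose $p_v(a)=p(b)$
and $q(a)=p_h(b)$. The solutions correspond to the maps $p:G\to\F_2$ with
$p\circ v\circ h=p\circ h\circ v$. We equate the dimension with $\nu$, which
says that $h$ and $v$ commute.

\item Give each element bits $p$ and $q$. Impose $q(a)=p(b)$ for
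$(a,b)\in\Ver$, and $p(a)=q(a)=0$ for $a\in X$. The dimension is
$\nu-|X\cup v(X)|$. We equate it with $\nu-|X|$, which is one of the
functions $\mu_{\mathcal U}$. This says that $v(X)=X$. In the same way we
say that $h(Y)=Y$.
\end{enumerate}

Every grid satisfies all of these equalities. Conversely, suppose that the
connected structure $\relg$ satisfies them. The permutations $h$ and $v$
generate an abelian group that acts transitively, and therefore regularly,
on $G$. Identify $G$ with this group, taking the element of $X\cap Y$ as the
identity. Then $X$ is a union of cosets of $\langle v\rangle$, and $Y$ is a
union of cosets of $\langle h\rangle$. Each coset of $\langle v\rangle$
meets each coset of $\langle h\rangle$ in exactly
$|\langle h\rangle\cap\langle v\rangle|$ elements. From $|X\cap Y|=1$ we
conclude that $X=\langle v\rangle$, that $Y=\langle h\rangle$, and that
these subgroups intersect trivially. So
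$G=\langle h\rangle\times\langle v\rangle$, and $\relg$ is a grid.
\end{proof}

For an arbitrary $\tau$-structure, define $\delta$ as the sum of the defects
of its components. The next proposition turns the defect into a gap between
two template functions.

\begin{prop}
\label{prop:gap}
There are $\tau$-structures $\relp$ and $\relq$ whose template functions are
positive and computable in polynomial time, and such that for every
$\tau$-structure $\relg$,
$$\hom(\relg,\relp)\geq(5/4)^{\delta(\relg)}\cdot\hom(\relg,\relq),$$
with equality when $\delta(\relg)=0$.
\end{prop}

\begin{proof}
Let $\rel{X}_i$ and $\rel{Y}_i$ be linear templates for $\alpha_i$ and
$\beta_i$, and put
$$\relp=\prod_{i=1}^s\bigl(\rel{X}_i^2+\rel{Y}_i^2\bigr),\qquad
\relq=\prod_{i=1}^s\bigl((\rel{X}_i\times\rel{Y}_i)
+(\rel{X}_i\times\rel{Y}_i)\bigr).$$
By Equation~\ref{eq:components}, we may assume that $\relg$ is connected.
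The two template functions then take the values
$\prod_i(4^{\alpha_i}+4^{\beta_i})$ and $\prod_i2^{1+\alpha_i+\beta_i}$,
which are positive and computable in polynomial time. With
$t_i=|\alpha_i(\relg)-\beta_i(\relg)|$, their ratio is
$\prod_i\frac12(2^{t_i}+2^{-t_i})$. The $i$th factor is $1$ if $t_i=0$.
Otherwise it is at least $(5/4)^{t_i}$, by convexity of $z\mapsto z^{t_i}$.
\end{proof}

Finally, we need a version of the usual tableau construction. Let $V$ be a
verifier, and let $\relg$ be an $m\times n$ grid that spells $x$. A witness
$y$ for $x$ \emph{fits} $\relg$ if $|y|\leq m$ and the computation on
$(x,y)$ stays within the first $m$ cells and accepts in fewer than $n$
steps. If $m,n>p(|x|)$, then every witness fits.

\begin{prop}
\label{prop:tiles}
From a verifier $V$ one can compute a $\tau$-structure $\relt_V$, in which
$\Mark$ is full, such that the following holds for each grid $\relg$. If
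$\relg$ spells no string, then $\hom(\relg,\relt_V)=0$. If $\relg$ spells
$x$, then the homomorphisms from $\relg$ to $\relt_V$ are in bijection with
the witnesses for $x$ that fit $\relg$. Given a witness, one can test
whether it fits, and if so compute its homomorphism, in polynomial time.
\end{prop}

\begin{proof}
The \emph{content} of a tape cell consists of its two track symbols,
together with the state if the head is on the cell. The elements of
$\relt_V$ are \emph{tiles} $(\lambda;c_-,c_0,c_+)$. Here $\lambda$ is a
label, $c_0$ is a content, and each of $c_-$ and $c_+$ is a content or a
border sign $\$$. We require that $c_-=\$$ if and only if $\lambda$ is
flagged. When the symbol of $\lambda$ is not $*$, we require in addition
that:
\begin{itemize}
\item $c_0$ has the symbol of $\lambda$ on its first track, and one of
$0,1,\blank$ on its second track;
\item $c_0$ carries the initial state if $\lambda$ is flagged, and no state
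otherwise;
\item on neither track is a blank in $c_0$ followed by a non-blank symbol in
$c_+$.
\end{itemize}
The relation $\Lab_\lambda$ consists of the tiles with label $\lambda$. Let
$t=(\lambda;c_-,c_0,c_+)$ and $t'=(\lambda';c'_-,c'_0,c'_+)$ be tiles. The
pair $(t,t')$ is in $\Hor$ if $c_+=c'_-=\$$ or $(c_0,c_+)=(c'_-,c'_0)$. It is
in $\Ver$ in the following two cases.
\begin{itemize}
\item The symbol of $\lambda'$ is $*$, one step of $V$ turns the middle
content of $(c_-,c_0,c_+)$ into $c'_0$, and this step does not move the head
onto a border sign.
\item The symbol of $\lambda'$ is not $*$, and $c_0$ carries either no state
or the accepting state.
\end{itemize}

Under a homomorphism from a grid, the relation $\Hor$ forces each row to be
a sequence of $m$ contents, in which each tile records its two neighbours
correctly. Row $0$ is the initial configuration on $(x,y)$, where the grid
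spells $x$ and $y$ is any string of length at most $m$. Each further row is
the successor of the one before, and the last row is accepting. Conversely,
each witness that fits gives exactly one such assignment of tiles, which is
found by running $V$.
\end{proof}

\section{The sign of a template parameter}

Chen proved that evaluating a template parameter is equivalent to evaluating
all of the template functions that occur in it~\cite[Theorem~4.1]{Chen17}.
By the dichotomy of Bulatov~\cite{Bulatov13} and of Dyer and
Richerby~\cite{DR13}, evaluation is therefore in $\cls{FP}$ or
$\sharpp$-hard. In contrast, the sign of a template parameter can be as
complicated as the sign of any difference of two counting functions.

\begin{theorem}
\label{thm:sign}
Let $g$ be the difference of two functions in $\sharpp$. There is a template
parameter $f$ over $\tau$ such that $\sign(f)$ and $\sign(g)$ are
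equivalent. The problems of deciding $f>0$ and $g>0$ are also equivalent, as
are those of deciding $f=0$ and $g=0$. If $g$ is non-negative, then so is
$f$.
\end{theorem}

\begin{proof}
Write $g=w_{V_+}-w_{V_-}$, and let $p$ be a polynomial bound for both
verifiers. Let $V_0$ be a verifier that accepts $(x,y)$ exactly when $y$ is
empty, and that visits cell $p(|x|)$ before accepting. If the witness of
$V_0$ fits a grid, then so do all witnesses of $V_+$ and $V_-$. Let
$\relt_0,\relt_+,\relt_-$ be the templates given by
Proposition~\ref{prop:tiles}, and choose an integer
$N>|T_0|\cdot\max(|T_+|,|T_-|)$. With $\kappa$ the number of components,
define
\begin{align*}
f(\rela)={}&N^{|A|}\Bigl((2^{\kappa(\rela)}-2)^2
+\sum_{i=1}^s(2^{\alpha_i(\rela)}-2^{\beta_i(\rela)})^2\Bigr)\\
&+\hom(\rela,\relt_0)\cdot
\bigl(\hom(\rela,\relt_+)-\hom(\rela,\relt_-)\bigr).
\end{align*}
This is a polynomial in template functions, and so is a template parameter.

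If $\rela$ is not a grid, then by Proposition~\ref{prop:tests} the first
line is at least $N^{|A|}$. The second line is smaller than this in absolute
value, so $f(\rela)>0$. If $\rela$ is a grid, then the first line vanishes.
In that case $f(\rela)=g(x)$ if $\rela$ spells a string $x$ and the witness
of $V_0$ fits, and $f(\rela)=0$ otherwise. These cases can be distinguished
in polynomial time. Conversely, from $x$ one can construct in polynomial
time a grid that spells $x$ and in which the witness of $V_0$ fits. All
claims follow.
\end{proof}

The languages $\{x\mid g(x)>0\}$, with $g$ as in the theorem, form the class
$\cls{PP}$. We thus have the following.

\begin{corollary}
\label{cor:sign}
Each language in $\cls{PP}$ is equivalent to deciding whether some fixed
template parameter is positive. For a language in $\cls{NP}$, the template
parameter can be taken to be non-negative.
\end{corollary}

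\section{The complexity of approximating a template function}
\label{sec:approx}

On connected inputs, a sum of template functions is again a template
function, by Equation~\ref{eq:sum}. An exact algorithm for the sum reveals
each term, but an approximation algorithm need not. For example, let $\relb$
be the disjoint union of a triangle and a $4$-clique with loops. A connected
$n$-vertex graph has between $4^n$ and $4^n+3^n$ homomorphisms to $\relb$.
Either $4^n$ is a good enough answer, or $n=O(\log(1/\varepsilon))$ and
exhaustive search is affordable. It is well known that a trivial component
can hide a hard one in this way, and the hardness theorems for graphs
in~\cite{GKP04,GGJ16} exclude trivial components.

We will tune this effect so that the hard term is visible only on inputs
that nearly encode a prescribed computation. The proof of
Theorem~\ref{thm:sign} does not achieve this, for two reasons. Subtraction
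is no longer available, so a single flaw in the input earns the easy term
only a constant factor. At the same time, a single flaw in a tableau can
give it exponentially many solutions. We resolve the conflict by using many
copies of the tableau, linked so that they must all agree, with each cell
marked in a copy of its own. A flaw in one copy then leaves only a bounded
number of cells undetermined.

Let $\sigma$ be the signature obtained by adding a binary symbol $\Link$ to
$\tau$.

\begin{theorem}
\label{thm:construction}
There is an algorithm that, given a verifier $V$, outputs a
$\sigma$-structure $\relb_V$ with the following properties.
\begin{enumerate}
\item[(a)] From a string $x$ one can compute, in polynomial time, a
structure $\rela_x$ and a positive integer $e_x$ such that
$\hom(\rela_x,\relb_V)=e_x\cdot(1+w_V(x))$.
\item[(b)] If $V$ is unambiguous, then $\apx(\relb_V)$ reduces to
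$\search(V)$.
\end{enumerate}
\end{theorem}

We first describe $\relb_V$ and prove a lemma about it. Let $\rela$ be a
$\sigma$-structure. Its \emph{pieces} are the components of its
$\tau$-reduct, and $\delta(\rela)$ is the sum of their defects. Its
\emph{classes} are the classes of the equivalence relation generated by
$\Link^{\rela}$. Let $u(\rela)$ be the number of classes that contain no
marked element, and put
$$d(\rela)=\delta(\rela)+u(\rela).$$

Expand the templates $\relp$ and $\relq$ of Proposition~\ref{prop:gap} to
$\sigma$ by making $\Link$ full, so that their template functions ignore
$\Link$. Expand $\relt_V$ by interpreting $\Link$ as equality. Call the
result $\relt$, and let $q=|T|$. Let $\relu$ be the linear template with one
bit per element, in which bits are equal along $\Link$ and zero on $\Mark$.
Then $\hom(\rela,\relu)=2^{u(\rela)}$. Choose an integer $c$ with
$(5/4)^c\geq2q^2$, and define
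$$\relb_V=(\relp\times\relu)^c+(\relq^c\times\relt).$$
For connected $\rela$, Equations~\ref{eq:product} and~\ref{eq:sum} give
\begin{equation}
\label{eq:main}
\hom(\rela,\relb_V)=e(\rela)\cdot
\bigl(1+\theta(\rela)\cdot\hom(\rela,\relt)\bigr),
\end{equation}
where
$$e(\rela)=\bigl(\hom(\rela,\relp)\cdot2^{u(\rela)}\bigr)^c
\qquad\text{and}\qquad
\theta(\rela)=\frac{\hom(\rela,\relq)^c}{e(\rela)}.$$
The functions $d$, $e$, and $\theta$ are computable in polynomial time. By
Proposition~\ref{prop:gap} and the choice of $c$,
\begin{equation}
\label{eq:theta}
\theta(\rela)\leq(5/4)^{-c\delta(\rela)}\cdot2^{-cu(\rela)}
\leq(2q^2)^{-d(\rela)},
\end{equation}
and $\theta(\rela)=1$ when $d(\rela)=0$.

Call a class \emph{anchored} if it meets a piece that is a grid, and
\emph{loose} otherwise.

\begin{lemma}
\label{lemma:loose}
A $\sigma$-structure $\rela$ has at most $2d(\rela)$ loose classes. If $V$
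is unambiguous, then $\hom(\rela,\relt)\leq q^{2d(\rela)}$, and
$\hom(\rela,\relt)$ can be computed with an oracle for $\search(V)$ in time
polynomial in $q^{2d(\rela)}$ and the size of $\rela$.
\end{lemma}

\begin{proof}
At most $u(\rela)$ loose classes have no marked element. Each other loose
class contains a marked element of a piece that is not a grid. By
Proposition~\ref{prop:tests}, such a piece $\relg$ has $\delta(\relg)\geq1$,
and has at most $1+\delta(\relg)\leq2\delta(\relg)$ marked elements. As the
classes are disjoint, the number of loose classes is at most
$u(\rela)+2\delta(\rela)\leq2d(\rela)$.

Suppose that $V$ is unambiguous. By Proposition~\ref{prop:tiles}, each piece
that is a grid has at most one homomorphism to $\relt_V$. With at most one
oracle call, we find this homomorphism or learn that there is none. If some
such piece has none, then $\hom(\rela,\relt)=0$. Otherwise, since a
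homomorphism from $\rela$ to $\relt$ is constant on each class, we know the
only value that it can take on each anchored class. There remain at most
$q^{2d(\rela)}$ ways to give values to the loose classes. We test each of
the resulting maps.
\end{proof}

\begin{proof} (Theorem~\ref{thm:construction})
For (a), let $m=|x|+p(|x|)+1$. For each $z\in\Z_m\times\Z_m$, take a copy of
the $m\times m$ grid that spells $x$ and whose marked element is $z$. Let
$\rela_x$ be the disjoint union of these $m^2$ grids, with $\Link$ relating
any two elements that have the same coordinates. This structure is
connected. Each of its pieces is a grid and each of its classes contains a
marked element, so $d(\rela_x)=0$ and $\theta(\rela_x)=1$. A homomorphism
from $\rela_x$ to $\relt$ is the same map on all copies, and $\relt$ ignores
the marks. Every witness fits, so $\hom(\rela_x,\relt)=w_V(x)$.
Equation~\ref{eq:main} gives the claim, with $e_x=e(\rela_x)$.

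For (b), let $(\rela,\varepsilon)$ be the input. Suppose first that $\rela$
is connected, and write $d=d(\rela)$. By Inequality~\ref{eq:theta} and
Lemma~\ref{lemma:loose},
$$\theta(\rela)\cdot\hom(\rela,\relt)\leq(2q^2)^{-d}\cdot q^{2d}=2^{-d}.$$
If $2^{-d}\leq\varepsilon$, we output $e(\rela)$. Otherwise
$q^{2d}\leq(1/\varepsilon)^{2\log_2q}$, which is polynomial in
$1/\varepsilon$ because $q$ is fixed. We then compute $\hom(\rela,\relt)$ by
Lemma~\ref{lemma:loose}, and output the exact value given by
Equation~\ref{eq:main}. In both cases, the output lies between
$1-\varepsilon$ and $1$ times $\hom(\rela,\relb_V)$.

If $\rela$ has $r$ components, we treat each of them with accuracy
$\varepsilon/r$ and multiply the results. This is correct by
Equation~\ref{eq:components}, since $(1-\varepsilon/r)^r\geq1-\varepsilon$.
\end{proof}

\section{Complexity results}

Dyer, Goldberg, Greenhill, and Jerrum~\cite{DGGJ04} singled out three levels
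of approximate counting: the problems with an FPRAS, those equivalent to
$\cbis$, and those equivalent to $\csat$. These levels account for all
templates on two elements.

\begin{theorem} \cite{DGJ10}
Let $\relb$ be a structure with two elements. Then $\chom(\relb)$ is in
$\cls{FP}$, or is equivalent under AP-reductions to $\cbis$ or to $\csat$.
\end{theorem}

The same trichotomy holds for list homomorphisms to graphs~\cite{GGJ17} and
for retractions to square-free graphs~\cite{FGZ21}. Conservative weighted
constraint languages have a decidable classification of a similar
kind~\cite{CDGJLMR15}. Counting homomorphisms to any graph without trivial
components is at least as hard to approximate as $\cbis$~\cite{GGJ16}. Our
main theorem shows how much more can happen for arbitrary templates.

\begin{theorem}
\label{thm:main}
For every unambiguous verifier $V$, there is a $\sigma$-structure $\relb$
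such that $\apx(\relb)$ and $\search(V)$ are equivalent under deterministic
polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
Let $V'$ be a verifier whose instances encode pairs $(x,y_0)$, and which
accepts $y$ if $y$ is a witness of $V$ for $x$ and $y_0$ is a prefix of $y$.
Then $V'$ is unambiguous, and $\search(V')$ reduces to $\search(V)$. Put
$\relb=\relb_{V'}$. By Theorem~\ref{thm:construction}(b), the problem
$\apx(\relb)$ reduces to $\search(V)$.

Conversely, by Theorem~\ref{thm:construction}(a), one call to $\apx(\relb)$
with accuracy $1/4$ determines whether $1+w_{V'}(x,y_0)$ is $1$ or $2$.
Starting with $y_0$ empty, we learn whether $x$ has a witness. If it does,
we find the witness by extending $y_0$ one bit at a time.
\end{proof}

The sorted list of prime factors of a positive integer is unique, and can be
checked in polynomial time~\cite{AKS04}. This gives a concrete instance.

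\begin{corollary}
There is a structure $\relb$ such that $\chom(\relb)$ has an FPRAS if and
only if integers can be factored in bounded-error randomized polynomial
time, and has an FPTAS if and only if they can be factored in deterministic
polynomial time.
\end{corollary}

The criterion for exact tractability is decidable~\cite{DR13}. We show next
that, if there is anything to classify at all, the criterion for
approximability is not.

\begin{theorem}
\label{thm:undecidable}
There is an algorithm that, given a Turing machine $M$, outputs a
$\sigma$-structure $\relb$ with the following properties. If $M$ does not
halt on the empty input, then $\chom(\relb)$ has an FPTAS. If it halts, then
$\chom(\relb)$ is equivalent to $\csat$ under AP-reductions. Consequently,
the set of $\sigma$-structures $\relb$ for which $\chom(\relb)$ has an FPRAS
is decidable if and only if $\cls{NP}=\cls{RP}$.
\end{theorem}

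\begin{proof}
From $M$, construct a verifier $V$ whose instances encode a CNF formula
$\Phi$ and a number $t$ in unary. It accepts $y$ if $M$ halts within $t$
steps and $y$ is a satisfying assignment of $\Phi$. Output $\relb_V$.

If $M$ does not halt, then no instance has a witness. So $V$ is unambiguous,
$\search(V)$ is trivial, and Theorem~\ref{thm:construction}(b) gives an
FPTAS.

Suppose that $M$ halts in $t$ steps, and let $w$ be the number of satisfying
assignments of a given formula $\Phi$. By
Theorem~\ref{thm:construction}(a), an oracle for $\apx(\relb_V)$ lets us
approximate $1+w$ with any accuracy $\varepsilon\leq1/4$. If the estimate is
less than $3/2$, then $w=0$. Otherwise $w\geq1$, and subtracting $1$ gives
$w$ with error at most $\varepsilon(1+w)\leq2\varepsilon w$. So $\csat$ is
AP-reducible to $\chom(\relb_V)$. The converse holds for every function in
$\sharpp$.

Finally, $\csat$ has an FPRAS if and only if
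$\cls{NP}=\cls{RP}$ (see~\cite{DGGJ04}). If $\cls{NP}\neq\cls{RP}$, we have
thus reduced the halting problem to the complement of the set in question.
If $\cls{NP}=\cls{RP}$, that set contains every $\sigma$-structure.
\end{proof}

Bordewich~\cite{Bordewich10} adapted Ladner's delayed
diagonalization~\cite{Ladner75} to obtain infinitely many degrees of
approximability within $\sharpp$, assuming that $\cls{NP}\neq\cls{RP}$. His
problems are not template functions. Under a stronger assumption,
Theorem~\ref{thm:main} brings the same technique to bear on templates.

\begin{theorem}
\label{thm:antichain}
Suppose that $\cls{UP}\not\subseteq\cls{BPP}$. Then there are
$\sigma$-structures $\relb_1,\relb_2,\ldots$ such that $\chom(\relb_i)$ is
not AP-reducible to $\chom(\relb_j)$ whenever $i\neq j$. In particular, none
of these problems has an FPRAS, and $\csat$ is AP-reducible to none of them.
If in addition $\cbis$ has no FPRAS, then they can be chosen so that $\cbis$
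is AP-reducible to none of them.
\end{theorem}

\begin{proof}
By assumption, there is an unambiguous verifier $V$ such that $\search(V)$
has no bounded-error randomized polynomial-time algorithm. Fix an efficient
enumeration $(i_k,j_k,M_k)_{k\geq0}$ of all triples in which $i_k\neq j_k$
are positive integers and $M_k$ is a randomized oracle machine with a
polynomial clock. We will define a non-decreasing function $s:\N\to\N$ such
that $s(n)$ is computable in time polynomial in $n$. Let $V_i$ be a verifier
that accepts $(x,y)$ exactly when $V$ does and $i_{s(|x|)}=i$. Each $V_i$ is
unambiguous.

Say that $x$ \emph{defeats} the $k$th triple if the machine $M_k$, with
oracle $\search(V_{j_k})$, solves $\search(V_{i_k})$ on $x$ with probability
less than $3/4$. This can be tested by exhaustive search, using finitely
many values of $s$. Put $s(0)=0$. Given $s(0),\ldots,s(n)$, let $k=s(n)$,
and spend $n$ steps testing strings $x$ in order, stopping early if an
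unknown value of $s$ is needed. Put $s(n+1)=k+1$ if a string that defeats
the $k$th triple is found, and put $s(n+1)=k$ otherwise.

Suppose that $s$ is eventually constant, with value $k$. Then no string
defeats the $k$th triple. Moreover, only finitely many strings have a
witness for $V_{j_k}$, while $V_{i_k}$ and $V$ have the same witnesses for
all but finitely many strings. So $M_k$ yields a randomized polynomial-time
algorithm for $\search(V)$, a contradiction. Hence every triple is defeated.
That is, for $i\neq j$ there is no bounded-error randomized reduction from
$\search(V_i)$ to $\search(V_j)$.

Let $\relb_i$ be given by Theorem~\ref{thm:main} applied to $V_i$. An
AP-reduction from $\chom(\relb_i)$ to $\chom(\relb_j)$ would, after the
usual amplification, give such a reduction. This proves the first claim. The
second follows, since a problem with an FPRAS is AP-reducible to every
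problem, and every $\chom(\relb_i)$ is AP-reducible to $\csat$.

For the last claim, list each triple a second time. At the second
occurrence, search instead for an input on which $M_k$, with oracle
$\search(V_{j_k})$, approximates $\cbis$ correctly with probability less
than $3/4$. If $s$ remained at such a stage forever, the oracle would again
be trivial on all but finitely many strings, and $\cbis$ would have an
FPRAS.
\end{proof}

Our last result concerns the role of randomness. Let $\capp$ be the problem
of estimating, given a Boolean circuit and a number $k$ in unary, the
fraction of accepted inputs to within an additive error of $1/k$. It is
solved in randomized polynomial time by sampling, and is the standard
complete problem for the promise version of $\cls{BPP}$.

\begin{theorem}
\label{thm:derandomization}
There is a structure $\relb$ such that $\apx(\relb)$ and $\capp$ are
equivalent under deterministic polynomial-time Turing reductions. In
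particular, $\chom(\relb)$ has an FPRAS; and if it has an FPTAS, then so
does every function in $\sharpp$ that has an FPRAS.
\end{theorem}

\begin{proof}
We allow labels to have one more symbol, $?$, which marks an unspecified bit
of the instance. Propositions~\ref{prop:tests} and~\ref{prop:gap} hold for
the larger set of labels, with the same proofs. In
Proposition~\ref{prop:tiles}, a tile whose label has the symbol $?$ may have
either $0$ or $1$ on its first track. Let $V$ accept $(x,y)$ if $y$ is empty
and $x=\langle C\rangle r$, where $\langle C\rangle$ is a prefix-free
encoding of a circuit $C$ and $r$ is an input accepted by $C$. This verifier
is unambiguous, and $\search(V)$ is solvable in polynomial time. Define
$\relp,\relq,\relu,\relt,q,c,d,e,\theta$ as in Section~\ref{sec:approx}.

Call an element a \emph{coin} if it has a label with the symbol $?$. Let
$\gamma(\rela)$ be the number of classes that contain a coin. Both the
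number of all classes and the number of classes without a coin are dimension
functions. Let $\relc_1$ and $\relc_0$, respectively, be linear templates
for them, and put
$$\relb=\bigl((\relp\times\relu)^c\times\relc_1\bigr)
+\bigl(\relq^c\times\relt\times\relc_0\bigr).$$
For connected $\rela$ we have
$\hom(\rela,\relb)=e'(\rela)\cdot(1+\rho(\rela))$, where
$e'(\rela)=e(\rela)\cdot\hom(\rela,\relc_1)$ is computable in polynomial
time, and
$$\rho(\rela)=\theta(\rela)\cdot2^{-\gamma(\rela)}\cdot\hom(\rela,\relt).$$

Given a circuit $C$ with $\ell$ inputs, form $\rela$ as in the proof of
Theorem~\ref{thm:construction}(a), with $\langle C\rangle$ followed by
$\ell$ copies of $?$ in place of $x$. Then $\theta(\rela)=1$ and
$\gamma(\rela)=\ell$, and $\hom(\rela,\relt)$ is the number of inputs
accepted by $C$. So $\rho(\rela)$ is the fraction of accepted inputs. A
relative error of $\varepsilon$ in $\hom(\rela,\relb)$ gives an additive
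error of at most $2\varepsilon$ in $\rho(\rela)$. Hence $\capp$ reduces to
$\apx(\relb)$.

For the converse, let $\rela$ be connected, and write $d=d(\rela)$. Let $r$
assign a bit to each class that contains a coin. Let $N(r)$ be the number of
homomorphisms from $\rela$ to $\relt$ under which the tile of each coin has,
on its first track, the bit that $r$ assigns to the class of that coin. Then
$\hom(\rela,\relt)=\sum_rN(r)$, so $\rho(\rela)$ is the average of
$\theta(\rela)N(r)$ over all $r$. Once $r$ is fixed, each piece that is a
grid spells at most one binary string. The proof of Lemma~\ref{lemma:loose}
therefore shows that $N(r)\leq q^{2d}$, and that $N(r)$ is computable in
time polynomial in $q^{2d}$ and the size of $\rela$. By
Inequality~\ref{eq:theta},
$$0\leq\theta(\rela)N(r)\leq2^{-d}\leq1.$$
If $2^{-d}\leq\varepsilon$, we output $e'(\rela)$. Otherwise, we construct
in polynomial time a circuit that takes $r$ and a $b$-bit number $z$, and
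accepts if $z/2^b<\theta(\rela)N(r)$. Here $b$ is least with
$2^{-b}\leq\varepsilon/2$. One call to $\capp$ then gives $\rho(\rela)$ with
additive error at most $\varepsilon$, and so gives $\hom(\rela,\relb)$ with
relative error at most $\varepsilon$. For an input with $n$ components, we
treat each with accuracy $\varepsilon/(2n)$ and multiply the results.

It remains to recall why a deterministic algorithm for $\capp$ turns an
FPRAS for a function $f$ in $\sharpp$ into an FPTAS. Fix an input $x$ and an
accuracy $\varepsilon$. For each $t$, the event that the FPRAS outputs at
most $t$ is decided by a circuit in its random bits, so we can estimate its
probability to within $1/5$. Binary search finds a multiple $t$ of
$\varepsilon$ such that the estimate is below $1/2$ at $t-\varepsilon$ and
is at least $1/2$ at $t$. It follows that
$(1-\varepsilon)f(x)\leq t<(1+\varepsilon)f(x)+\varepsilon$. So $t=0$ if
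$f(x)=0$, and otherwise $t$ is within $2\varepsilon f(x)$ of $f(x)$.
\end{proof}

We close by comparing these results with related work, and by noting their
limits.

Particular sign problems have been studied before. Akmal and
Williams~\cite{AW21} showed that, for fixed $k$, one can decide in
polynomial time whether a $k$-CNF formula is satisfied by at least half of
all assignments. This is the question of whether
$2\hom(\rela,\relb)-2^{|A|}$ is non-negative, for a suitable two-element
$\relb$. The existence of a surjective homomorphism, or of a condensation,
is also the positivity of a non-negative template
parameter~\cite{Chen17}. Corollary~\ref{cor:sign} and Ladner's theorem show
that, unless $\cls{P}=\cls{NP}$, positivity of non-negative template
parameters has no dichotomy in general. They do not settle the complexity of
those two special families.

Our approximation results rely on the fact that no relation of the template
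selects its hard summand. They therefore say nothing about templates with
constants, that is, about counting retractions, nor about the conservative
case treated in~\cite{CDGJLMR15}. For a similar reason, the argument does
not apply to approximately counting surjective homomorphisms or
condensations. Our templates are also not undirected graphs, so the
classification problem for graphs is unaffected. Finally,
Lemma~\ref{lemma:loose} needs the uniqueness of witnesses. We do not know
whether every function in $\sharpp$ is equivalent to a template function
under AP-reductions.

\end{document}
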